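\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bb}{{\boldsymbol{\beta}}}
\newcommand{\bg}{{\boldsymbol{\gamma}}}
\newcommand{\bt}{{\boldsymbol{\tau}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Optimal Designs for Detecting Interactions in Paired Comparisons with Binary Attributes and an Unknown Response Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A nonlinear response scale can imitate second-order (three-factor) interactions in paired comparisons. For $K$ binary attributes we determine the information on interactions that remains, locally at a generic additive utility, when the scale may be any odd increasing function. Pairs that differ in all attributes are optimal for second-order interactions on a known scale, but they carry none of this information. Instead, the uniform design on the pairs that differ in $\lfloor K/3\rfloor$ attributes is universally optimal. It has maximin $E$-efficiency above $99\%$ even if the scale is known up to the coefficient of a cubic term. We also treat higher orders, bounded distortions of the scale, and null models that already contain interactions.
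\end{abstract}

\section{Introduction}
In a paired comparison experiment a respondent sees two alternatives, each described by $K$ attributes, and reports how strongly one of them is preferred. Design theory takes the mean response to be a difference of utilities, or a known function of that difference as in \citet{BT}. Its results are expressed through the comparison depth, the number of attributes in which the two alternatives differ. For binary attributes the best depth is $K$ for main effects \citep{G04} and about $K/2$ for first-order (two-factor) interactions \citep{vB,G03,SB}. \citet{NS} proved that for second-order (three-factor) interactions it returns to $K$. Later work covers more levels, partial profiles and third-order interactions \citep{Na,Nb,ND}, as well as probit models \citep{G20}. In all of these the scale of the response is known.

Second-order interactions are the first for which this assumption is critical. Exchanging the alternatives reverses the response, so a distortion of the scale is an odd function, and its first nonlinear term is cubic. On pairs of depth $K$ a cubic distortion of an additive utility looks exactly like a set of second-order interactions. We therefore ask which pairs should be presented if evidence for an interaction has to be valid whatever the scale.

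That interactions may be artefacts of a scale is well known \citep{Tukey,Loftus}. The remedy we use is also old. Under additivity the attributes shared by two alternatives cancel from their comparison, on every scale. \citet{Birnbaum} used judged differences for such scale-free tests, and the same property is the difference independence of \citet{DS}. Designs that compromise between several candidate link functions are studied by \citet{Woods}. We know of no earlier work on the optimal choice of pairs when the scale is a nuisance parameter.

Our main finding is that, for small departures from a generic additive utility, depth $K$ has to be replaced by depth about $K/3$. For second-order interactions this holds for every $K\geq3$, and more than $4/9$ of the best known-scale information is retained. For interactions of any fixed odd number of attributes it holds for large $K$. The conclusion does not depend on admitting very irregular scales. With a single unknown cubic coefficient, and in the worst case over the main effects, depth $\lfloor K/3\rfloor$ is within $1\%$ of $E$-optimal. Under the same criterion the efficiency of the known-scale $D$-optimal designs tends to zero as $K$ grows.

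Section 2 fixes the notation. Section 3 derives the scale-free information and relates it to the power of tests. Section 4 contains the optimal designs and Section 5 a discussion. The longer proofs are in the Appendix.

\section{General setting}
Let $K\geq3$. An alternative is a vector $\bi=(i_1,\dots,i_K)\in\{-1,1\}^K$, and the design region $\cX$ consists of all ordered pairs $x=(\bi,\bj)$. We call $D=D(x)=\{k: i_k\neq j_k\}$ the difference set of $x$ and $d=|D|$ its comparison depth. For a non-empty set $S$ of attributes put $f_S(\bi)=\prod_{k\in S}i_k$ and
\begin{equation}\label{eq:z}
z_S(x)=f_S(\bi)-f_S(\bj)=
\begin{cases}2f_S(\bi)&\text{if $|S\cap D|$ is odd,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Sets of size one, two and three correspond to main effects, first-order and second-order interactions. There are $p_r=\binom Kr$ sets of size $r$. The utility $\sum_S\beta_Sf_S$ gives the utility difference $\eta_\bb=\sum_S\beta_Sz_S$.

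A \emph{scale} is an odd, continuous and strictly increasing function $\varphi:\mathbb R\to\mathbb R$. The responses to the pairs $x_1,\dots,x_N$ are
\begin{equation}\label{eq:model}
Y_n=\varphi(\eta_\bb(x_n))+\varepsilon_n ,
\end{equation}
with independent centred normal errors of known variance, which we take to be one. The linear paired comparison model is the case $\varphi(t)=t$.

A design $\xi$ is a probability measure on $\cX$, and an exact design of size $N$ is the empirical measure of $N$ pairs. We write $\|g\|_\xi^2=\sum_x\xi(x)g(x)^2$. Further, $\cX_d$ is the set of pairs of depth $d$, $w_d=\xi(\cX_d)$ is its weight, and $\bar\xi_d$ is the uniform design on $\cX_d$. In the linear model the information matrix of $\bar\xi_K$ for the second-order interactions is $4\,\mathbf{Id}$, and this design is universally optimal for them \citep[Theorem 3]{NS}.

\medskip\noindent
\textbf{Example 1.} A cubic distortion

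Suppose that the utility is additive and that $\varphi(t)=t+\lambda t^3$ with $\lambda>0$. On $\cX_K$ we have $\bj=-\bi$, and the mean response is
\[
2\sum_k\beta_ki_k+8\lambda\Big(\sum_k\beta_ki_k\Big)^3
=\sum_k\beta_k'z_{\{k\}}+\sum_{k<\ell<m}24\lambda\beta_k\beta_\ell\beta_m\,z_{\{k,\ell,m\}}
\]
for suitable $\beta_k'$, because $i_k^2=1$. The linear model with second-order interactions thus fits exactly, although no attributes interact.

\section{Model with an unknown scale}
A \emph{null model} is a family $\cH$ of non-empty sets of attributes that contains all singletons and all non-empty subsets of its members. The null hypothesis states that \eqref{eq:model} holds for some scale and some $\bb\in\mathbb R^{\cH}$. The two-element members of $\cH$ are the edges of a graph $G$ on the attributes. Let $\bar D$ consist of $D$ and all its neighbours in $G$. Our main case is the additive null model, in which $G$ has no edges and $\bar D=D$.

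Call two pairs \emph{equivalent} if they have the same difference set $D$ and their first alternatives agree on $\bar D$. Let $\cN$ be the linear space of functions $g$ on $\cX$ that are constant on equivalence classes and satisfy $g(\bj,\bi)=-g(\bi,\bj)$. We call $\bb\in\mathbb R^\cH$ \emph{generic} if $\eta_\bb$ takes different values on inequivalent pairs. In that case $\rho(\bb)$ denotes the smallest distance between two different values of $\eta_\bb$.

\begin{lemma}\label{lem:null}
{\rm(a)} Every mean response under the null hypothesis belongs to $\cN$.

{\rm(b)} All $\bb\in\mathbb R^\cH$ outside finitely many hyperplanes are generic.

{\rm(c)} If $\bb$ is generic, $g\in\cN$ and $\max|g|<\rho(\bb)/2$, then $\eta_\bb+g=\varphi(\eta_\bb)$ for a scale with $\sup_t|\varphi(t)-t|\leq\max|g|$.
\end{lemma}
\begin{proof}
A set $T\in\cH$ that meets $D$ is contained in $\bar D$. By \eqref{eq:z}, $z_T$ is therefore constant on classes, which gives (a).

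Conversely, the values $z_T(x)$, $T\in\cH$, determine the class of $x$. The singletons give $D$ and the levels on $D$. For an edge $\{k,\ell\}$ with $k\in D$ and $\ell\notin D$, the value $2i_ki_\ell$ then gives $i_\ell$. Hence $\eta_\bb(x)=\eta_\bb(x')$ is a non-trivial linear condition on $\bb$ for inequivalent $x,x'$, which gives (b).

For (c) put $\varphi(\eta_\bb(x))=\eta_\bb(x)+g(x)$. This is well defined, odd and strictly increasing on the range of $\eta_\bb$. Interpolate linearly and continue with slope one.
\end{proof}

Near a generic parameter the null hypothesis thus fills out the space $\cN$. Let $\cS$ be a family of sets outside $\cH$, the interactions of interest, and let $\bz=(z_S)_{S\in\cS}$. Following the usual projection principle for nuisance parameters, we define the \emph{scale-free information matrix} $\bC(\xi)$ by
\begin{equation}\label{eq:C}
\bg^\top\bC(\xi)\bg=\min_{g\in\cN}\|\bg^\top\bz-g\|_\xi^2 .
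\end{equation}
It does not depend on $\bb$, and it has an exact meaning for every sample size. Below, $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm:power}
Let $\xi$ be an exact design of size $N$, let $\bb\in\mathbb R^\cH$ be generic, and let $\sum_S|\gamma_S|<\rho(\bb)/4$. Among all tests of the null hypothesis with level $\alpha\in(0,1)$, the largest power at the mean response $\eta_\bb+\bg^\top\bz$ is
\[
\Phi\Big(\sqrt{N\bg^\top\bC(\xi)\bg}-\Phi^{-1}(1-\alpha)\Big).
\]
\end{theorem}
\begin{proof}
A minimizer $g$ in \eqref{eq:C} is obtained by averaging $\bg^\top\bz$ over each class with weights $\xi(\bi,\bj)+\xi(\bj,\bi)$, and putting $g=0$ on classes of weight zero. Then $\max|g|\leq2\sum_S|\gamma_S|<\rho(\bb)/2$, so $\eta_\bb+g$ is a null mean by Lemma~\ref{lem:null}(c). The Neyman--Pearson lemma for this null mean gives the upper bound.

The residual $\tilde z=\bg^\top\bz-g$ is orthogonal to $\cN$. Hence $\sum_n\tilde z(x_n)Y_n$ is normal with variance $N\bg^\top\bC(\xi)\bg$. Its mean is zero throughout the null hypothesis and $N\bg^\top\bC(\xi)\bg$ at the alternative. The one-sided test based on it attains the bound. If the variance is zero, the trivial test does.
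\end{proof}

Thus the level is guaranteed on all scales, while the power is evaluated where the linear model is true. To compute $\bC(\xi)$ we split $z_S=z_S^0+z_S^1$, where $z_S^0$ equals $z_S$ on the pairs with $S\subseteq\bar D$ and vanishes elsewhere.

\begin{lemma}\label{lem:info}
The diagonal entries of $\bC(\xi)$ satisfy
\begin{equation}\label{eq:diag}
C_{SS}(\xi)\leq4\,\xi\big(|S\cap D|\text{ is odd and }S\not\subseteq\bar D\big)
\end{equation}
for every design $\xi$. For $\xi=\bar\xi_d$ the matrix is diagonal and equality holds.
\end{lemma}
\begin{proof}
By \eqref{eq:z} we have $z_S^0\in\cN$, and the right-hand side of \eqref{eq:diag} is $\|z_S^1\|_\xi^2$. This proves the inequality. Under $\bar\xi_d$ the levels $i_k$ are independent uniform signs, given $D$. If $S\not\subseteq\bar D$, then $f_S(\bi)$ has mean zero given the levels on $\bar D$. So $z_S^1$ is orthogonal to $\cN$ and is the residual of $z_S$. Residuals of different sets are orthogonal because the functions $f_S$ are.
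\end{proof}

\begin{corollary}\label{cor:clique}
There is a design with $C_{SS}(\xi)>0$ if and only if $S$ is not a clique of $G$.
\end{corollary}
\begin{proof}
A clique that meets $D$ lies in $\bar D$. If $k,\ell\in S$ are not adjacent, then $D=\{k\}$ contributes to \eqref{eq:diag}, so $C_{SS}(\bar\xi_1)>0$.
\end{proof}

In particular, suppose that all first-order interactions are present with generic values. Then no design and no sample size give a scale-free test any power beyond its level against sufficiently small second-order interactions. Cliques play a related role in the utility decompositions of \citet{BG}.

\section{Optimal designs}
Except in Theorem~\ref{thm:graph} the null model is now additive. Optimality always refers to the class of all designs on $\cX$. A design is universally optimal if it maximizes every concave, isotonic and orthogonally invariant function of $\bC(\xi)$, which covers the $D$-, $A$- and $E$-criteria. For this it suffices that its information matrix is a multiple of the identity and has maximal trace \citep{Kiefer}.

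Let $A_r(d)$ be the number of $r$-sets that meet a given $d$-set in an odd number of elements without being contained in it. Put $c_r(d)=4A_r(d)/p_r$. If $\cS$ consists of all $r$-sets, Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:trace}
\tr\bC(\xi)\leq4\sum_dw_dA_r(d),\qquad \bC(\bar\xi_d)=c_r(d)\,\mathbf{Id}.
\end{equation}
Hence $\bar\xi_d$ is universally optimal whenever $d$ maximizes $A_r$. For even $r$ a set with odd intersection is never contained in $D$, so the designs $\bar\xi_d$ lose nothing through the unknown scale. For odd $r$ the optimum changes. Note that
\[
A_2(d)=d(K-d),\qquad A_3(d)=d\binom{K-d}2 .
\]

\begin{theorem}\label{thm:third}
Let $d^*=\lfloor K/3\rfloor$. Then $\bar\xi_{d^*}$ is universally optimal for the second-order interactions. Its information $c^*=c_3(d^*)$ exceeds $16/9$ and tends to $16/9$ as $K\to\infty$. Every universally optimal design is supported on depths with $K-2\leq3d\leq K+1$. Every design supported on $\cX_{K-1}\cup\cX_K$ has information zero.
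\end{theorem}
\begin{proof}
We have
\begin{equation}\label{eq:incr}
A_3(d+1)-A_3(d)=\tfrac12(K-d-1)(K-2-3d).
\end{equation}
So the maximizers of $A_3$ are the integers with $K-2\leq3d\leq K+1$, and $d^*$ is one of them. A universally optimal design must maximize the trace, and $A_3(K-1)=A_3(K)=0$. The statements about designs now follow from \eqref{eq:trace}.

For $K\equiv0,1,2\pmod 3$ the number $27A_3(d^*)-(2K^3-3K^2)$ equals $0$, $1$ and $2-3K$, respectively. This gives the limit, and it shows that
\begin{equation}\label{eq:A0}
A_3(d^*)\geq A_0:=(K+1)(K-2)(2K-1)/27 .
\end{equation}
Finally, $A_0>\frac49p_3$.
\end{proof}

In other words, about two thirds of the attributes should be held constant within a pair. Protection against all scales then multiplies the required sample size by $4/c^*<9/4$. Table~\ref{tab:1} lists $d^*$ and $c^*$. Its last row is the scale-free efficiency $\sum_dw_dc_3(d)/c^*$ of the known-scale $D$-optimal designs in Table 1 of \citet{NS}.

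\begin{table}[H]
\caption{Optimal depth and scale-free information for second-order interactions}\label{tab:1}
\begin{center}
\begin{tabular}{c|ccccccc}
$K$&4&5&6&7&8&9&10\\\hline
$d^*$&1&1&2&2&2&3&3\\
$c^*$&3.00&2.40&2.40&2.29&2.14&2.14&2.10\\
efficiency&0.57&0.83&0.55&0.63&0.64&0.51&0.51
\end{tabular}
\end{center}
\end{table}

A departure from additivity may involve interactions of both orders. This joint problem also has an explicit solution for every $K$.

\begin{theorem}\label{thm:joint}
Let $\cS$ consist of all sets of two or three attributes. The uniform design $\xi^*$ on the pairs whose depth satisfies $K-1\leq3d\leq K+2$ is $D$-optimal. If $K$ is not divisible by three, it is universally optimal.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:info}, $\tr\bC(\xi)\leq4\sum_dw_d(A_2(d)+A_3(d))$. The proof of that lemma applies equally to mixtures of the $\bar\xi_d$. For these, equality holds and the matrix is diagonal with entries $\sum_dw_dc_r(d)$. Now $A_2(d)+A_3(d)=d\binom{K+1-d}2$ is the function $A_3$ for $K+1$ attributes, so $\xi^*$ has maximal trace. Moreover,
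\[
c_3(d)-c_2(d)=\frac{4d(K-d)(K+1-3d)}{K(K-1)(K-2)} .
\]
For $K=3m+2$ we have $\xi^*=\bar\xi_{m+1}$, and this difference vanishes. For $K=3m+1$ the weights of the depths $m$ and $m+1$ are proportional to $m+1$ and $2m+1$. The corresponding differences are proportional to $2m+1$ and $-(m+1)$, so their mean vanishes. In both cases $\bC(\xi^*)$ is a multiple of the identity.

For $K=3m$ we have $\xi^*=\bar\xi_m$. Apply the inequality of the arithmetic and geometric means to the eigenvalues of $\bC(\xi^*)^{-1}\bC(\xi)$. With \eqref{eq:diag} this gives
\[
\Big(\frac{\det\bC(\xi)}{\det\bC(\xi^*)}\Big)^{1/(p_2+p_3)}\leq\sum_dw_dv(d),\qquad
v(d)=\frac{3}{K+1}\frac{A_2(d)}{A_2(m)}+\frac{K-2}{K+1}\frac{A_3(d)}{A_3(m)} .
\]
For $d\leq m$ we have $v(d)\leq v(m)=1$, since $A_2$ and $A_3$ increase there. Further, $v(m+1)=1-(3m-1)/(2m^2(K+1))<1$ and $v(K)=0$. On $[1,K-1]$ the function $v$ is a product of three positive affine functions, hence log-concave. Therefore $v(d)\leq1$ for all depths.
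\end{proof}

The fraction one third is not special to three attributes. The proofs of the next result and of the remaining theorems are in the Appendix.

\begin{theorem}\label{thm:odd}
Fix an odd $r\geq3$ and let $\cS$ consist of all $r$-sets. For all sufficiently large $K$ a design $\bar\xi_d$ with
\[
K-r+1\leq3d\leq K-r+4
\]
is universally optimal, and every universally optimal design is supported on depths in this range. The optimal information tends to $2(1-3^{1-r})$.
\end{theorem}

So far all scales were admitted. When $K$ is large, $\rho(\bb)$ is typically tiny, and the scales in Lemma~\ref{lem:null}(c) may be very irregular. We now go to the other extreme and admit one shape parameter, in the spirit of \citet{Tukey} and \citet{Pregibon}.

Let $\varphi(t)=t+\lambda\psi(t)$, where $\psi$ is a known smooth odd function with $\psi'''(0)\neq0$, such as $\psi(t)=t^3$. Let $\cS$ consist of all triples, and treat $\lambda$ and the main effects as nuisance parameters. At $\lambda=0$ and an additive utility with parameter $\bb\in\mathbb R^K$, the Fisher information for the second-order interactions is given by
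\[
\bg^\top\bC_\psi(\xi,\bb)\bg=\min_{\lambda\in\mathbb R,\ \bt\in\mathbb R^K}\|\bg^\top\bz-\lambda\psi(\eta_\bb)-\eta_\bt\|_\xi^2 .
\]
It depends on the unknown main effects. We therefore use the maximin $E$-criterion $J(\xi)$, defined as the infimum over $\bb$ of the smallest eigenvalue of $\bC_\psi(\xi,\bb)$.

\begin{theorem}\label{thm:one}
{\rm(a)} For every $K\geq3$ we have $J(\bar\xi_{d^*})\geq c^*$, while $J(\xi)\leq1.01\,c^*$ for every design $\xi$.

{\rm(b)} Every design supported on $\cX_K$ has $J(\xi)=0$.

{\rm(c)} Let $K\geq5$, and let $\xi$ be $D$-optimal in the linear model with all main effects, first-order and second-order interactions. Then $J(\xi)\leq36/(K+1)$.

All three statements remain true if $\bb$ is restricted to any neighbourhood of zero.
\end{theorem}

Under this criterion one unknown shape parameter costs almost as much as a completely unknown scale. The loss does not disappear near indifference.

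The known-scale optimum can be recovered if the distortion is small compared with the interaction. Fix an interaction size $\gamma>0$ and a bound $\delta\geq0$. Following \citet{AF}, we measure the squared distance of the alternative from the null hypothesis, here in the worst case:
\[
T(\xi)=\inf\|\eta_\bb+\gamma z_S-\varphi(\eta_\bt)\|_\xi^2 .
\]
The infimum is over all triples $S$, all $\bb,\bt\in\mathbb R^K$ and all scales with $\sup_t|\varphi(t)-t|\leq\delta$.

\begin{theorem}\label{thm:bounded}
Let $\kappa=(\max\{0,1-\delta/(2\gamma)\})^2$, and let $d$ maximize $A_3(d)+\kappa\binom d3$. Then $\bar\xi_d$ maximizes $T$, and
\[
T(\bar\xi_d)=\frac{4\gamma^2}{p_3}\Big(A_3(d)+\kappa\binom d3\Big).
\]
If $\kappa>2\sqrt3-3$ is fixed, then $d=K$ for all sufficiently large $K$. If $\kappa<2\sqrt3-3$ is fixed, then $d/K\to1/(2+\sqrt{1-\kappa})$ as $K\to\infty$.
\end{theorem}

The case $\delta=0$ gives the optimal depth of \citet{NS}, and $\delta\geq2\gamma$ gives that of Theorem~\ref{thm:third}. For large $K$ the passage between them is abrupt. The optimal depth stays at $K$ until $\delta$ reaches about $32\%$ of the signal $2\gamma$. It then jumps to about $0.366K$ and moves on to $K/3$.

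Finally we allow interactions in the null model. In view of Corollary~\ref{cor:clique}, let $\cS$ consist of all sets of two or three attributes that are not cliques of $G$. Let $E_G(\xi)$ be the smallest eigenvalue of $\bC(\xi)$.

\begin{theorem}\label{thm:graph}
Let $\Delta\geq1$, $K\geq\Delta+3$ and $d=\lfloor K/(\Delta+2)\rfloor$. Let $G$ range over the graphs on the attributes with all degrees at most $\Delta$.

{\rm(a)} The design $\bar\xi_d$ maximizes $\min_GE_G(\xi)$, and the maximum is
\[
E^*=\frac{8d}{K}\binom{K-d}{\Delta+1}\Big/\binom{K-1}{\Delta+1}\ \geq\ \frac8{e(\Delta+2)} .
\]

{\rm(b)} For $K=\Delta^2$ and $\Delta\to\infty$ we have $\min_G\max_\xi E_G(\xi)=(1+o(1))E^*$.
\end{theorem}

Thus the optimal depth falls as more interactions are granted to each attribute. In the regime of (b), tailoring the design to the graph brings no asymptotic gain in the worst case.

\section{Discussion}
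On a known scale a pair is informative about a second-order interaction if it differs in one or in all three of the attributes involved. Near a generic additive utility an unknown scale removes the second source of information and leaves the first intact. This moves the optimal depth from $K$ to about $K/3$. If the scale is linear after all, $\bar\xi_{d^*}$ still estimates every parameter of the linear model. Its efficiencies for main effects, first-order and second-order interactions then tend to $1/3$, $8/9$ and $13/27$.

The same designs arise for binary choices with $\operatorname{logit}P(\bi\text{ is chosen})=\varphi(\eta_\bb)$. The norm in \eqref{eq:C} is then weighted by the Bernoulli variances. These tend to $1/4$ as a generic $\bb$ tends to zero, while $\cN$ does not change. The information therefore tends to $\bC(\xi)/4$.

Apart from Theorem~\ref{thm:bounded}, our criteria are local, and large interactions may be detectable where the local information vanishes. Theorem~\ref{thm:one} determines the optimal value only to within $1\%$, and Theorem~\ref{thm:odd} gives no explicit threshold for $K$. We have not treated attributes with more than two levels or the construction of small exact designs.

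\section*{APPENDIX}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
By \eqref{eq:trace} it suffices to locate the maximizers of $A_r$ and to find the limit of the maximum. The binomial approximation to the hypergeometric distribution gives, uniformly in $d$,
\[
A_r(d)/p_r=F(d/K)+o(1),\qquad F(\theta)=\tfrac12\big(1-(1-2\theta)^r\big)-\theta^r .
\]
Since $r-1$ is even, $F'(\theta)=r((1-2\theta)^{r-1}-\theta^{r-1})$ is positive on $[0,1/3)$ and negative on $(1/3,1)$. Hence every sequence of maximizers satisfies $d/K\to1/3$, and the optimal information tends to $4F(1/3)=2(1-3^{1-r})$.

Put $s=r-1$ and $y=K-1-2d$. Adding one attribute to $D$ changes the parity of $|S\cap D|$ exactly for the sets $S$ that contain it. The number of $r$-sets with odd intersection therefore grows by the coefficient of $t^s$ in
\[
(1-t)^d(1+t)^{K-1-d}=(1-t^2)^d(1+t)^y .
\]
The number of $r$-sets contained in $D$ grows by $\binom ds$. Along any sequence with $d/K\to1/3$ we also have $y/K\to1/3$, and so
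\begin{align*}
A_r(d+1)-A_r(d)&=\binom ys-\binom ds-d\binom y{s-2}+O(K^{s-2})\\
&=\frac{(K/3)^{s-1}}{(s-1)!}\Big((y-d)(1+o(1))-(s-1)+o(1)\Big).
\end{align*}
For large $K$ this is positive if the integer $y-d=K-1-3d$ exceeds $s-1$, and negative if it is below $s-1$. At a maximizer $d$ the increment from $d$ is not positive, and the increment from $d-1$ is not negative. Hence $K-1-3d\leq r-2\leq K+2-3d$, which is the stated range.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The functions $\psi(\eta_\bb)$ and $\eta_\bt$ lie in $\cN$. Hence $\bC_\psi(\xi,\bb)-\bC(\xi)$ is non-negative definite for all $\bb$, and $J(\bar\xi_{d^*})\geq c^*$. All upper bounds will follow from the inequality
\begin{equation}\label{eq:R}
J(\xi)\leq\frac4{p_3}\sum_dw_dR(d),\qquad
R(d)=A_3(d)+(1-a)^2\binom d3+\frac{a^2}4\,d(d-\mu)^2,
\end{equation}
which holds for all real $a$ and $\mu$.

To prove it, fix $\bv\in\{-1,1\}^K$ and put $t_k=v_ki_k$ and $s=\sum_{k\in D}t_k$. For $\bb=\epsilon\bv/2$ we have $\eta_\bb=\epsilon s$. The nuisance space at this $\bb$ contains $s$ and the function
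\[
\frac{6\,(\psi(\epsilon s)-\psi'(0)\epsilon s)}{\psi'''(0)\,\epsilon^3},
\]
which tends to $s^3$ as $\epsilon\to0$. Only arbitrarily small $\bb$ are needed here, which accounts for the last sentence of the theorem.

Take the unit vector $\bg$ with $\gamma_S=f_S(\bv)/\sqrt{p_3}$. Then $\bg^\top\bz=2(U+V)/\sqrt{p_3}$, where $U$ and $V$ are the sums of $\prod_{k\in S}t_k$ over the triples with $|S\cap D|=1$ and with $S\subseteq D$, respectively. From $s^3=6V+(3d-2)s$ we obtain
\[
U+V-\frac a6\big(s^3-(3\mu-2)s\big)=U+(1-a)V-\frac a2(d-\mu)s .
\]
So $J(\xi)$ is at most $4/p_3$ times the squared norm of the right-hand side. Now average over $\bv$. For each fixed pair the $t_k$ become independent uniform signs. Then $U$, $V$ and $s$ are orthogonal, with second moments $A_3(d)$, $\binom d3$ and $d$. This proves \eqref{eq:R}.

\smallskip
(a) Since $R(0)=0$, it suffices to choose $a$ and $\mu$ with $R(d)\leq1.01A_3(d^*)$ for $1\leq d\leq K$. For $K\leq6$ the following choices work.
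\begin{center}
\begin{tabular}{c|cc|l|c}
$K$&$a$&$\mu$&$R(1),\dots,R(K)$&$A_3(d^*)$\\\hline
3&$1/3$&$1$&$1,\ 1/18,\ 7/9$&1\\
4&$1/3$&$1$&$3,\ 37/18,\ 7/9,\ 25/9$&3\\
5&$2/5$&$3/2$&$6.01,\ 6.02,\ 3.63,\ 2.44,\ 6.05$&6\\
6&$1/2$&$2$&$161/16,\ 12,\ 151/16,\ 6,\ 85/16,\ 11$&12
\end{tabular}
\end{center}
For $K\geq7$ take $a=2/3$ and $\mu=(K+1)/3\geq8/3$, and write $d=\mu+y$. The number in \eqref{eq:A0} is $A_0=\mu(\mu-1)(2\mu-1)$. Expansion gives
\[
54R(d)=54A_3(d)+P(y)=54A_0+Q(y),
\]
where, with $P_0=\mu(\mu-1)(\mu-2)$,
\begin{align*}
P(y)&=P_0+(3\mu^2-6\mu+2)y+(9\mu-3)y^2+7y^3,\\
Q(y)&=P_0+(3\mu^2-87\mu+56)y-(72\mu-78)y^2+34y^3 .
\end{align*}
By \eqref{eq:A0} it is enough to show, for each $y\leq2\mu-1$, that $P(y)$ or $Q(y)$ is at most
\[
L=0.54A_0=P_0+\mu(\mu-1)(0.08\mu+1.46).
\]
Put $y_1=(72\mu-78)/102$. There are four ranges.

On $[-1,0]$ we have $P''\geq18\mu-48\geq0$, so $P$ is convex. Clearly $P(0)\leq L$. Also $P(-1)=(\mu-1)(\mu^2-5\mu+12)\leq L$, because $0.08\mu^2+4.46\mu\geq12$ for $\mu\geq8/3$.

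For $y\leq-1$ we have $Q'(y)\geq3\mu^2+57\mu+2>0$. Hence $Q(y)\leq Q(-1)=P(-1)\leq L$.

On $[0,y_1]$ we have $34y^3\leq(24\mu-26)y^2$. Since $48\mu-52\geq44(\mu-1)$ and $3\mu^2-87\mu+56\leq3\mu(\mu-1)$, we get
\[
Q(y)\leq P_0+(\mu-1)(3\mu y-44y^2)\leq P_0+\tfrac9{176}\mu^2(\mu-1)\leq L .
\]

On $[y_1,2\mu-1]$ the function $Q$ is convex, and $Q(y_1)\leq L$ has just been shown. The right end point corresponds to $d=K$. There $Q<0$, because
\[
162(A_0-R(K))=K^3-K^2-26K+12>0 .
\]

\smallskip
(b) Take $a=1$ and $\mu=K$ in \eqref{eq:R}. Then $R(K)=0$.

\smallskip
(c) All $D$-optimal designs in the linear model have the same information matrix. By invariance it is diagonal, with a common entry $h_r\leq4$ for the sets of size $r$ \citep[Lemma 2]{NS}. By the equivalence theorem of \citet{KW}, $\sum_Sz_S(x)^2/h_{|S|}\leq p_1+p_2+p_3$ for every pair $x$. At depth $K$ the left-hand side is $4p_1/h_1+4p_3/h_3$. Therefore
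\[
h_3\geq\frac{4p_3}{p_2+p_3}=\frac{4(K-2)}{K+1}.
\]
Put $n=K-d$, and let $B(d)=\binom n3+n\binom d2$ be the number of triples with $|S\cap D|$ even. Taking the trace of the third block gives $p_3h_3=4\sum_dw_d(p_3-B(d))$. Hence $\sum_dw_dB(d)\leq3p_3/(K+1)$.

Again take $a=1$ and $\mu=K$, so that $R(d)=dn(3n-2)/4$ and
\[
3B(d)-R(d)=\frac n4\big(2n^2-(3d+6)n+6d^2-4d+4\big).
\]
For $d\geq2$ the quadratic in $n$ has discriminant $-39d^2+68d+4<0$. For $d=1$ it equals $2n^2-9n+6$, which is positive because $n\geq4$. Together with $R(0)=0$ this shows $R\leq3B$, and \eqref{eq:R} gives $J(\xi)\leq36/(K+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
For the upper bound take a generic $\bb=\bt$ with $\rho(\bb)>4\gamma$, and apply Lemma~\ref{lem:null}(c) with $g=\min\{\gamma,\delta/2\}z_S^0$. The resulting scale is admissible. The residual is $\gamma(z_S^1+\sqrt\kappa\,z_S^0)$, with squared norm
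\[
4\gamma^2\big(\xi(|S\cap D|=1)+\kappa\,\xi(S\subseteq D)\big).
\]
Averaging over $S$ gives $T(\xi)\leq(4\gamma^2/p_3)\sum_dw_d(A_3(d)+\kappa\binom d3)$ for every design.

Now let $\xi=\bar\xi_d$ and $\pi=\binom d3/p_3$. Every residual in the definition of $T$ has the form $\gamma z_S^1+g$, where
\[
g=\gamma z_S^0+\eta_{\bb-\bt}-\big(\varphi(\eta_\bt)-\eta_\bt\big)\in\cN .
\]
Its squared norm is $\gamma^2c_3(d)+\|g\|_\xi^2$. The function $z_S^0$ is orthogonal to $\eta_{\bb-\bt}$. It has modulus $2$ with probability $\pi$ and vanishes otherwise. So its inner product with $g$ is at least $(4\gamma-2\delta)\pi$. The Cauchy--Schwarz inequality yields $\|g\|_\xi^2\geq4\gamma^2\kappa\pi$, and the upper bound is attained.

As $K\to\infty$, we have $(A_3(d)+\kappa\binom d3)/p_3=F(d/K)+o(1)$ uniformly in $d$, where now $F(\theta)=3\theta(1-\theta)^2+\kappa\theta^3$. With $q=\sqrt{1-\kappa}$ the zeros of $F'$ are $1/(2\pm q)$. The maximum of $F$ on $[0,1]$ is therefore attained only at $\theta_0=1/(2+q)$ or at $1$, and
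\[
F(\theta_0)-F(1)=\frac{2(1+q)}{(2+q)^2}-(1-q^2)=\frac{(1+q)^2(q^2+2q-2)}{(2+q)^2}.
\]
This is positive for $\kappa<2\sqrt3-3$, in which case $d/K\to\theta_0$. It is negative for $\kappa>2\sqrt3-3$, in which case $d/K\to1$. In the latter case \eqref{eq:incr} shows that passing from $d<K$ to $d+1$ would increase $A_3(d)+\kappa\binom d3$ by $\kappa K^2/2+o(K^2)$. Hence $d=K$ for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Random sets of density about $1/\Delta$ are a familiar device for covering the non-edges of a graph of bounded degree \citep[see][]{Alon}. Here we need the exact constants. Let $D$ be a uniformly chosen set of $b$ attributes. The probability that it contains a given attribute and avoids $n$ other given attributes is
\[
q_n(b)=\frac bK\binom{K-b}n\Big/\binom{K-1}n .
\]
This is non-increasing in $n$. For $1\leq b\leq K-n$ we have
\[
\frac{q_n(b+1)}{q_n(b)}=\frac{(b+1)(K-b-n)}{b(K-b)},
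\]
which exceeds one exactly if $b+1\leq K/(n+1)$. So $d$ maximizes $q_{\Delta+1}$, and $E^*=8q_{\Delta+1}(d)$. The mean of $q_{\Delta+1}(b)$ over a binomial $b$ with success probability $\theta=1/(\Delta+2)$ is $\theta(1-\theta)^{\Delta+1}\geq\theta/e$. This gives the stated lower bound for $E^*$.

\smallskip
(a) For non-adjacent $k,\ell$, the event in \eqref{eq:diag} with $S=\{k,\ell\}$ is the disjoint union of
\begin{equation}\label{eq:events}
\{k\in D,\ \ell\notin\bar D\}\quad\text{and}\quad\{\ell\in D,\ k\notin\bar D\}.
\end{equation}
Some admissible graph has two non-adjacent vertices of degree $\Delta$. For $\Delta=1$ take two disjoint edges, and otherwise take two vertices with $\Delta$ common neighbours. Averaging \eqref{eq:diag} over all relabellings of this graph gives
\[
\min_GE_G(\xi)\leq8\sum_bw_bq_{\Delta+1}(b)\leq E^* .
\]

Conversely, let $G$ be admissible. The matrix $\bC(\bar\xi_d)$ is diagonal, so we need only bound its diagonal entries. Each event in \eqref{eq:events} has probability at least $q_{\Delta+1}(d)$, which settles the sets of size two. If a triple $S$ has two edges and the non-edge $\{k,\ell\}$, each of these events implies $|S\cap D|=1$. The same bound follows.

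If a triple $S$ has at most one edge, every $k\in S$ has a non-neighbour $\ell(k)\in S\setminus\{k\}$. The three events $\{S\cap D=\{k\},\ \ell(k)\notin\bar D\}$ are disjoint, and each has probability at least $q_{\Delta+2}(d)$. Since
\[
\frac{q_{\Delta+2}(d)}{q_{\Delta+1}(d)}=1-\frac{d-1}{K-\Delta-2}\geq1-\frac1{\Delta+2}\geq\frac23,
\]
we again obtain $C_{SS}(\bar\xi_d)\geq E^*$.

\smallskip
(b) The lower bound follows from (a). For the upper bound fix $\epsilon\in(0,1)$, and include each edge independently with probability $\pi=(1-\epsilon)/\Delta$. Let $W(D)$ be the complement of $\bar D$, and put $b_0=\lfloor\Delta^{1.1}\rfloor$. With probability tending to one the graph has the following three properties.

First, all degrees are at most $\Delta$, by Chernoff's bound.

Second, any two disjoint sets of size $b_0$ are joined by an edge. The probability of the contrary is at most $K^{2b_0}\exp(-\pi b_0^2)$, which tends to zero.

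Third, $|W(D)|\leq Ke^{-\pi b}+\sqrt{Kb\ln K}$ whenever $1\leq b=|D|\leq b_0$. Indeed, $|W(D)|$ is binomial with at most $K$ trials and mean at most $Ke^{-\pi b}$. By Hoeffding's inequality the bound fails with probability at most $K^{-2b}$, and there are at most $K^b$ sets of size $b$.

Fix a graph with these properties. As $be^{-\pi b}\leq1/(e\pi)$, the third property gives
\[
|D|\,|W(D)|\leq\frac{\Delta^3}{e(1-\epsilon)}+o(\Delta^3)
\]
uniformly for $|D|\leq b_0$. The same bound holds if $|W(D)|\leq b_0$, because $D\subseteq W(W(D))$. By the second property it therefore holds for all $D$.

A pair with difference set $D$ contributes to \eqref{eq:diag} for exactly $|D|\,|W(D)|$ of the $(1+o(1))\Delta^4/2$ non-edges. Averaging over the non-edges shows that
\[
E_G(\xi)\leq\frac{8+o(1)}{e(1-\epsilon)\Delta}
\]
for every design $\xi$. Since $\epsilon$ is arbitrary and $E^*\geq8/(e(\Delta+2))$, the assertion follows.
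\end{proof}
\end{document}
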